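# A Short Proof of Quadratic Convergence for Hybrid Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear Norm penalized Least Squares (NNLS) can be solved in two phases: ADMM finds the rank of a solution, and a Riemannian Newton method then works at that rank. Zhou, Qian, Shen and Xu (2016) showed that this hybrid converges at least quadratically if the ADMM limit is nondegenerate, the measurement operator is bounded below along the fixed rank manifold, and the switch is made late enough. We give a short, self-contained proof of their theorem, with the Newton equations solved exactly or up to a residual quadratic in the gradient. The rank is identified by extending one line segment in the subdifferential. The quadratic rate comes from one application of the product rule on the space of factors.

## Introduction

Recovering a low rank matrix from noisy linear measurements is a basic task in collaborative filtering and multivariate regression. Its usual convex model is NNLS:

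$$\min_X\ F(X)=f(X)+\lambda\|X\|_*,\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|^2, \tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\lambda>0$. Convex solvers for (1) compute a large SVD at each step. Fixed rank solvers avoid this but need the rank. The method HADMNT of Zhou et al. (2016) therefore starts with the Alternating Direction Method of Multipliers (ADMM) and continues with a Riemannian Newton method (NT). Their main result, Theorem 4, says that under assumptions A.1–A.3 below, ADMM finds the rank in finitely many steps and NT then converges at least quadratically.

Finite identification is usually derived from partial smoothness (Hare and Lewis 2004; Liang et al. 2015; Lee et al. 2024) or from paired primal and dual stratifications (Fadili, Malick, and Peyré 2018). More direct arguments combine a closed form for the proximal map with spectral perturbation bounds. Garber (2021) does this for the nuclear norm, and Kang, Jiang, and Yang (2026) and Jiang (2026) give direct proofs for semidefinite programs.

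For the Newton phase, the standard route builds a Riemannian quotient manifold, matches the computed step with the Newton step on that quotient, and applies Theorem 6.3.2 of Absil, Mahony, and Sepulchre (2008); see Absil, Amodei, and Meyer (2014). Manton (2015) and Sprecher (2016) give other general convergence proofs on manifolds. Bareilles, Iutzeler, and Malick (2023) join identification and Newton steps for proximal gradient methods.

In this paper we shorten both phases.

- **ADMM.** A subgradient at $X$ preserves lengths on the row space of $X$. Nondegeneracy makes nearby subgradients shorten every nonzero vector in the kernel of one fixed matrix of the optimal rank. Together these bound the rank of $X$. We need no partial smoothness, thresholding formula or singular value perturbation.
- **NT.** We write the equation that NT actually solves in a basis of coordinate gradients, where it says that the step is minus the error, up to second order. We need no quotient metric, quotient connection, Hessian formula or convergence theorem.

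The underlying ideas have precedents. Bounding the rank from below by the iterate and from above by its subgradient is the idea of Fadili, Malick, and Peyré (2018, Theorem 1). Obtaining a positive Hessian from quadratic growth is standard and appears in Bareilles, Iutzeler, and Malick (2023). Expanding a Newton step in coordinates follows Absil, Mahony, and Sepulchre (2008). Our contribution is to reduce these ideas to the elementary arguments below. The proceedings version of Zhou et al. (2016) prints no proofs and we have not seen its supplement, so our comparison is with the works just cited.

## Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the Euclidean norm of a vector. The spectral norm is dual to the nuclear norm, so

$$G\in\partial\|X\|_*\iff \|G\|_2\le1\ \text{ and }\ \langle G,X\rangle=\|X\|_*. \tag{2}$$

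### Fixed Rank Manifold

For $r\ge1$, the set $\mathcal M_r$ of $m\times n$ matrices of rank $r$ is a smooth embedded submanifold of dimension $d=r(m+n-r)$ (Helmke and Moore 1994, Chapter 5, Proposition 1.14).

The *total space* $\overline{\mathcal M}_r$ consists of the triples $\overline X=(U,B,V)$ in which $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns and $B$ is symmetric positive definite. Such a triple is a *polar representation* of $\pi(\overline X)=UBV^T$. The eigenvalues of $B$ are the nonzero singular values of $\pi(\overline X)$. Hence $\|\pi(\overline X)\|_*=\operatorname{tr}B$, and compact subsets of $\mathcal M_r$ have compact preimages under $\pi$.

### The Objective is Smooth on the Fixed Rank Manifold

The following facts are known (Mishra et al. 2014), and we include a proof for completeness. For $Z$ of full column rank, put $\operatorname{uf}(Z)=Z(Z^TZ)^{-1/2}$.

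**Lemma 1.** *The map $\pi:\overline{\mathcal M}_r\to\mathcal M_r$ is a submersion, and $F$ is smooth on $\mathcal M_r$.*

*Proof.* Fix $(U_0,B_0,V_0)$. For $X\in\mathcal M_r$ near $U_0B_0V_0^T$, set

$$V=\operatorname{uf}(X^TU_0),\qquad U=\operatorname{uf}(XV),\qquad B=(V^TX^TXV)^{1/2}.$$

The columns of $V$ are an orthonormal basis of the row space of $X$, so $UBV^T=XVV^T=X$. Thus $X\mapsto(U,B,V)$ is a smooth local right inverse of $\pi$ passing through $(U_0,B_0,V_0)$. It follows that $D\pi$ is onto there and that $\|X\|_*=\operatorname{tr}B$ is smooth. ∎

### Assumptions

Let $X^*$ be an optimum of (1), and put $r=\operatorname{rank}X^*$. Optimality means that

$$G^*:=-\nabla f(X^*)/\lambda\ \in\ \partial\|X^*\|_*.$$

Zhou et al. (2016) assume the following.

- **A.1** $r\ll\min\{m,n\}$.
- **A.2** $0$ is in the relative interior of $\partial F(X^*)$. Equivalently, $G^*$ is in the relative interior of $\partial\|X^*\|_*$.
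- **A.3** For some $\gamma>0$, every $X$ of rank $r$ satisfies $\|\mathcal A(X-X^*)\|^2\ge\gamma\|X-X^*\|_F^2$.

We use A.2 only for ADMM and A.3 only for NT. We do not use A.1.

## ADMM for NNLS

Fix $\beta>0$ and let

$$\mathcal L(X,Y,\Lambda)=f(Y)+\lambda\|X\|_*-\langle\Lambda,Y-X\rangle+\tfrac\beta2\|Y-X\|_F^2 .$$

From any starting point, ADMM iterates

$$\begin{aligned}
X^{(k+1)}&=\arg\min_X\mathcal L(X,Y^{(k)},\Lambda^{(k)}),\\
Y^{(k+1)}&=\arg\min_Y\mathcal L(X^{(k+1)},Y,\Lambda^{(k)}),\\
\Lambda^{(k+1)}&=\Lambda^{(k)}-\beta(Y^{(k+1)}-X^{(k+1)}).
\end{aligned}\tag{3}$$

The optimality condition of the second line is $\Lambda^{(k+1)}=\nabla f(Y^{(k+1)})$. Put $\mathcal Q=\mathcal A^*\mathcal A$. For $k\ge1$, the first and third lines then give

$$G^{(k+1)}:=\lambda^{-1}\big(\beta(Y^{(k)}-X^{(k+1)})-\nabla f(Y^{(k)})\big)\ \in\ \partial\|X^{(k+1)}\|_*, \tag{4}$$

$$\mathcal Q(Y^{(k+1)}-Y^{(k)})=\beta(X^{(k+1)}-Y^{(k+1)}). \tag{5}$$

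**Lemma 2.** *If $X^{(k)}\to X^*$, then $G^{(k)}\to G^*$.*

*Proof.* With $E^{(k)}=Y^{(k)}-X^*$, equation (5) reads

$$(\beta I+\mathcal Q)E^{(k+1)}=\mathcal QE^{(k)}+\beta(X^{(k+1)}-X^*).$$

Since $\mathcal Q$ is positive semidefinite,

$$\|E^{(k+1)}\|_F\le q\|E^{(k)}\|_F+\|X^{(k+1)}-X^*\|_F,\qquad q=\frac{\|\mathcal Q\|}{\beta+\|\mathcal Q\|}<1.$$

Hence $Y^{(k)}\to X^*$, and (4) gives the claim. ∎

**Theorem 3.** *If $X^{(k)}\to X^*$ and A.2 holds, then $\operatorname{rank}X^{(k)}=r$ for all large $k$.*

*Proof.* Let $P=UV^T$, where $(U,B,V)$ is a polar representation of $X^*$ (take $P=0$ if $r=0$). Then $P$ has rank $r$, and $P\in\partial\|X^*\|_*$ by (2).

By A.2, the segment from $P$ to $G^*$ extends beyond $G^*$ inside $\partial\|X^*\|_*$. So $\|(1+\varepsilon)G^*-\varepsilon P\|_2\le1$ for some $\varepsilon>0$. With $t=\varepsilon/(1+\varepsilon)$, this gives $\|G^*-tP\|_2<1$. By Lemma 2,

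$$\|G^{(k)}-tP\|_2<1\quad\text{for all large }k. \tag{6}$$

Take an SVD $X^{(k)}=\sum_i\sigma_iu_iv_i^T$ with all $\sigma_i>0$. By (2) and (4), we have $\sum_i\sigma_i\,u_i^TG^{(k)}v_i=\sum_i\sigma_i$ and $\|G^{(k)}\|_2\le1$. This forces $G^{(k)}v_i=u_i$ for every $i$. Thus $|G^{(k)}v|=|v|$ for every $v$ in the row space of $X^{(k)}$.

By (6), no nonzero such $v$ can satisfy $Pv=0$. So $P$ is injective on that row space, and $\operatorname{rank}X^{(k)}\le r$. Conversely, $\operatorname{rank}X^{(k)}\ge r$ for large $k$, because a nonzero $r\times r$ minor of $X^*$ stays nonzero nearby. ∎

If $r=0$, ADMM therefore reaches $X^*$ exactly and no second phase is needed. From now on $r\ge1$.

## Hybrid Method

### Riemannian Optimization Phase

**NT Method.** NT works on $\overline{\mathcal M}_r$ with the function $\overline F=F\circ\pi$. It uses the metric

$$\langle\eta,\zeta\rangle_{\overline X}=\operatorname{tr}(B^2\eta_U^T\zeta_U)+\operatorname{tr}(\eta_B^T\zeta_B)+\operatorname{tr}(B^2\eta_V^T\zeta_V),$$

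its Riemannian connection $\overline\nabla$, and the retraction

$$R_{\overline X}(\zeta)=\Big(\operatorname{uf}(U+\zeta_U),\ B^{1/2}\exp(B^{-1/2}\zeta_BB^{-1/2})B^{1/2},\ \operatorname{uf}(V+\zeta_V)\Big).$$

We use only that these objects are smooth, that $R_{\overline X}(0)=\overline X$, and that $DR_{\overline X}(0)$ is the identity.

The *horizontal space* $\mathcal H_{\overline X}$ is the orthogonal complement of $\ker D\pi(\overline X)$, and $\Pi$ is the orthogonal projection onto it. One step of NT moves from $\overline X$ to $R_{\overline X}(\zeta)$, where

$$\Pi\big(\overline\nabla_\zeta\operatorname{grad}\overline F\big)=-\operatorname{grad}\overline F,\qquad\zeta\in\mathcal H_{\overline X}. \tag{7}$$

This is equation (12) of Zhou et al. (2016), who solve it by truncated conjugate gradients without stating a tolerance. We allow the exact solution and, more generally, any $\zeta\in\mathcal H_{\overline X}$ that meets the usual tolerance for a quadratic rate (Dembo, Eisenstat, and Steihaug 1982):

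$$\big\|\Pi\big(\overline\nabla_\zeta\operatorname{grad}\overline F\big)+\operatorname{grad}\overline F\big\|_{\overline X}\le\kappa\,\|\operatorname{grad}\overline F\|_{\overline X}^2, \tag{8}$$

where $\kappa\ge0$ is fixed.

**Lemma 4.** *Suppose A.3 holds. There are $\delta,C>0$ with the following property. Whenever $\|\pi(\overline X)-X^*\|_F\le\delta$, equation (7) has a unique solution, and every horizontal $\zeta$ satisfying (8) gives*

$$\|\pi(R_{\overline X}(\zeta))-X^*\|_F\le C\,\|\pi(\overline X)-X^*\|_F^2 .$$

*Proof.* **Coordinates.** Expand the quadratic $f$ at $X^*$ and add the subgradient inequality for $\lambda G^*=-\nabla f(X^*)$. The linear terms cancel, so for $X\in\mathcal M_r$,

$$F(X)-F(X^*)\ge\tfrac12\|\mathcal A(X-X^*)\|^2\ge\tfrac\gamma2\|X-X^*\|_F^2. \tag{9}$$

Let $\psi$ be a smooth parametrization of a neighborhood of $X^*$ in $\mathcal M_r$ by an open subset of $\mathbb R^d$, with $\psi(0)=X^*$. Since $D\psi(0)$ is injective, $\|\psi(x)-X^*\|_F$ and $|x|$ agree up to constant factors near $0$.

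The function $\phi=F\circ\psi$ is smooth by Lemma 1. By (9), $\nabla\phi(0)=0$ and $\nabla^2\phi(0)$ is positive definite. After a linear change of the variable $x$, we may therefore assume

$$\nabla\phi(x)=x+O(|x|^2),\qquad\nabla^2\phi(x)=I+O(|x|). \tag{10}$$

Put $c=\psi^{-1}\circ\pi$, so that $\overline F=\phi\circ c$. By Lemma 1, $c$ is a submersion with $\ker Dc=\ker D\pi$. Hence the gradients $g_i=\operatorname{grad}c_i$, $1\le i\le d$, form a basis of each horizontal space. Write

$$x=c(\overline X),\qquad\xi=Dc(\overline X)[\zeta],\quad\text{that is,}\quad\xi_i=\langle g_i,\zeta\rangle_{\overline X}.$$

The map $\zeta\mapsto\xi$ is an isomorphism from $\mathcal H_{\overline X}$ to $\mathbb R^d$. We keep $x$ in a small closed ball, whose preimage under $c$ is compact. On that preimage the Gram matrix of the $g_i$ and its inverse are bounded, and all the $O$-terms below are uniform in $\overline X$.

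**The step.** The chain rule and the product rule give

$$\operatorname{grad}\overline F=\sum_i\partial_i\phi(x)\,g_i,$$

$$\Pi\big(\overline\nabla_\zeta\operatorname{grad}\overline F\big)=\sum_i\big(\nabla^2\phi(x)\,\xi\big)_i\,g_i+\sum_i\partial_i\phi(x)\,\Pi\big(\overline\nabla_\zeta g_i\big).$$

The last sum is linear in $\xi$ and has size $O(|x|\,|\xi|)$. The residual allowed by (8) is $O(|x|^2)$. Taking coefficients in the basis $(g_i)$ and using (10), both (7) and (8) yield

$$\big(I+O(|x|)\big)\,\xi=-x+O(|x|^2). \tag{11}$$

For small $x$, the matrix on the left has a uniformly bounded inverse. So (7) has a unique solution, and every allowed step satisfies $\xi=-x+O(|x|^2)$. In particular $\|\zeta\|_{\overline X}=O(|x|)$.

Taylor's formula for $c\circ R_{\overline X}$ at $0$ now gives

$$c\big(R_{\overline X}(\zeta)\big)=x+\xi+O(\|\zeta\|_{\overline X}^2)=O(|x|^2).$$

Applying $\psi$ proves the lemma. ∎

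### The Hybrid Algorithm

HADMNT runs (3) for $K$ steps and then starts NT from a polar representation of $X^{(K)}$. The next statement contains Theorem 4 of Zhou et al. (2016).

**Theorem 5.** *Suppose the ADMM iterates $X^{(k)}$ converge to $X^*$, and A.2 and A.3 hold. Let NT solve (7) exactly or to the tolerance (8). Then there are an integer $K_0$ and a constant $C$ such that:*

1. *$\operatorname{rank}X^{(k)}=\operatorname{rank}X^*$ for all $k\ge K_0$.*
2. *For every $K\ge K_0$, NT started from any polar representation of $X^{(K)}$ is well defined. Its iterates $(U_l,B_l,V_l)$ give matrices $X_l=U_lB_lV_l^T$ that converge to $X^*$, and*

$$\|X_{l+1}-X^*\|_F\le C\,\|X_l-X^*\|_F^2\qquad\text{for all }l\ge0 .$$

*Proof.* Take $\delta$ and $C$ from Lemma 4, and decrease $\delta$ until $C\delta\le\frac12$. By Theorem 3 there is $K_0$ such that $X^{(k)}\in\mathcal M_r$ and $\|X^{(k)}-X^*\|_F\le\delta$ for all $k\ge K_0$. This proves the first part.

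If $\|X_l-X^*\|_F\le\delta$, then Lemma 4 shows that the next step exists and that

$$\|X_{l+1}-X^*\|_F\le C\|X_l-X^*\|_F^2\le\tfrac12\|X_l-X^*\|_F .$$

The second part follows by induction on $l$. ∎

**Remark.** Conjugate gradients can meet the tolerance (8) near $X^*$. The operator in (7) is a Riemannian Hessian compressed to $\mathcal H_{\overline X}$, so it is symmetric. By the computation leading to (11), its quadratic form is $\xi^T(I+O(|x|))\xi$, which is positive definite for small $x$. In exact arithmetic, conjugate gradients therefore solve (7) in at most $d$ iterations.

Like the original theorem, Theorem 5 asserts that a suitable switching time exists. It does not certify the practical rule of switching once the rank has stopped changing for a few steps.

### The Convergence Hypothesis

The hypothesis that ADMM converges always holds, as Theorem 3 of Zhou et al. (2016) also states. The proof of Theorem 5 does not need this classical fact (Lions and Mercier 1979; Eckstein and Bertsekas 1992). We include the usual monotonicity argument, which is short here.

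**Proposition 6.** *The iterates $X^{(k)}$ of (3) converge to an optimum of (1).*

*Proof.* The function $F$ is continuous and coercive, so it has an optimum. Let $X^*$ be any optimum, and put $E^{(k)}=Y^{(k)}-X^*$ and $\Delta^{(k)}=Y^{(k+1)}-Y^{(k)}$. For $k\ge1$, equations (4) and (5) give

$$\beta(X^{(k+1)}-X^*)=\beta E^{(k+1)}+\mathcal Q\Delta^{(k)},\qquad
\lambda(G^*-G^{(k+1)})=\mathcal QE^{(k+1)}+\beta\Delta^{(k)}. \tag{12}$$

By monotonicity of the subdifferential, the two left sides have a nonpositive inner product. Expanding the right sides and dropping two nonnegative terms, we get

$$\langle E^{(k+1)},(\beta^2I+\mathcal Q^2)\Delta^{(k)}\rangle\le0.$$

In the norm defined by $\|Z\|_\circ^2=\langle Z,(\beta^2I+\mathcal Q^2)Z\rangle$, this says

$$\|E^{(k+1)}\|_\circ^2+\|\Delta^{(k)}\|_\circ^2\le\|E^{(k)}\|_\circ^2. \tag{13}$$

So $Y^{(k)}$ is bounded and $\Delta^{(k)}\to0$. Let $\widehat X$ be a cluster point of $Y^{(k)}$. By (12), along a subsequence $X^{(k)}\to\widehat X$ and $\lambda G^{(k)}\to-\nabla f(\widehat X)$. Condition (2) passes to the limit, so $\widehat X$ is an optimum. Applying (13) with $X^*=\widehat X$ shows that $Y^{(k)}\to\widehat X$, and then $X^{(k)}\to\widehat X$ by (5). ∎

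## Conclusion

Under A.2 and A.3, HADMNT with a late enough switch and Newton residuals satisfying (8) converges at least quadratically. The proof rests on two estimates: inequality (6) fixes the rank, and equation (11) gives the rate.

## References

Absil, P.-A.; Amodei, L.; and Meyer, G. 2014. Two Newton methods on the manifold of fixed-rank matrices endowed with Riemannian quotient geometries. *Computational Statistics* 29:569–590.

Absil, P.-A.; Mahony, R.; and Sepulchre, R. 2008. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press.

Bareilles, G.; Iutzeler, F.; and Malick, J. 2023. Newton acceleration on manifolds identified by proximal gradient methods. *Mathematical Programming*. arXiv:2012.12936.

Dembo, R. S.; Eisenstat, S. C.; and Steihaug, T. 1982. Inexact Newton methods. *SIAM Journal on Numerical Analysis* 19(2):400–408.

Eckstein, J., and Bertsekas, D. P. 1992. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming* 55:293–318.

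Fadili, J.; Malick, J.; and Peyré, G. 2018. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*. arXiv:1707.03194.

Garber, D. 2021. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. *SIAM Journal on Optimization*. arXiv:1902.01644.

Hare, W., and Lewis, A. S. 2004. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis* 11(2):251–266.

Helmke, U., and Moore, J. B. 1994. *Optimization and Dynamical Systems*. Springer.

Jiang, X. 2026. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.

Kang, S.; Jiang, X.; and Yang, H. 2026. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Mathematical Programming*. arXiv:2503.20142.

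Lee, C.-P.; Liang, L.; Tang, T.; and Toh, K.-C. 2024. Accelerating nuclear-norm regularized low-rank matrix optimization through Burer–Monteiro decomposition. *Journal of Machine Learning Research*. arXiv:2204.14067.

Liang, J.; Fadili, J.; Peyré, G.; and Luke, R. 2015. Activity identification and local linear convergence of Douglas–Rachford/ADMM under partial smoothness. In *Scale Space and Variational Methods in Computer Vision*, 642–653. Springer.

Lions, P.-L., and Mercier, B. 1979. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis* 16(6):964–979.

Manton, J. H. 2015. A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numerische Mathematik*. arXiv:1207.5087.

Mishra, B.; Meyer, G.; Bonnabel, S.; and Sepulchre, R. 2014. Fixed-rank matrix factorizations and Riemannian low-rank optimization. *Computational Statistics* 29:591–621.

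Sprecher, M. 2016. A direct proof for quadratic convergence of the geometric Newton method. arXiv:1607.03869.

Zhou, T.; Qian, H.; Shen, Z.; and Xu, C. 2016. Fast hybrid algorithm for big matrix recovery. In *Proceedings of the AAAI Conference on Artificial Intelligence* 30(1). doi:10.1609/aaai.v30i1.10161.
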